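\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand\I{\mathbb{I}}
\newcommand\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\Ext{\I_{out}}
\def\tO{\tilde O}
\def\MM{\mathrm{MM}}
\def\Out{\mathrm{Out}}
\def\In{\mathrm{In}}
\def\IICP{\textsf{IICP}}
\def\SIEA{\textsf{SIEA}}
\def\SOIEA{\textsf{SOIEA}}
\def\BICP{\textsf{BICP}}
\def\LICP{\textsf{LICP}}
\def\LRA{\textsf{LRA}}
\def\BIEA{\textsf{BIEA}}
\def\Split{\textsf{Split}}

\begin{document}
\title{Outward Influence and Cascade Size Estimation\\ below the Monte-Carlo Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected size of a cascade is the basic quantity in the study of diffusion on networks, and computing it accurately is expensive. Under the independent cascade model, the algorithms \SIEA/\SOIEA{} of Nguyen, Nguyen, Vu and Dinh return an $(\epsilon,\delta)$-estimate of influence spread/outward influence after observing $O(nK)$ activations, where $n$ is the number of nodes and $K=\lceil\epsilon^{-2}\ln(4/\delta)\rceil$. Their worst-case running time is $\Theta(n^2K)$. To our knowledge, no later method improves this worst case.

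We show that the factor $K$ can be almost entirely separated from the size of the network. For \emph{every} constant $\eta>0$, both measures can be estimated with the same guarantee in expected time $\tO(n^2K^{\eta}+K^{c_\eta})$, on every directed network and for arbitrary edge probabilities. Time $\Omega(n^2)$ is necessary. A second algorithm runs in time $\tO(n^2K^{0.686}+n^{1.762}K)$ and extends the improvement to arbitrarily high accuracy. Both use fast matrix multiplication to draw many independent cascades at once, from the exact distribution. The main component is a \emph{lookahead} method that searches $k$ independent sample graphs in total time $\tO(n^2k^\eta)$ when $k$ is at most a small power of $n$, however deep the searches are. The gains are asymptotic and concern dense networks.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Models of rumors, product adoption and epidemics describe a random process that starts from a seed set $S$ and moves along the edges of a graph \cite{Kempe03}. The expected number of nodes it reaches is the \emph{influence spread} $\I(S)$. Exact evaluation is \#P-hard \cite{Chen10}, so one asks for relative error $\epsilon$ with probability $1-\delta$. Small values of $\epsilon$ are needed whenever seed sets of similar influence must be compared, or an estimate is to serve as ground truth.

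Lucier et al.~\cite{Lucier15} gave an estimator with such a guarantee. Nguyen et al.~\cite{Nguyen17} improved it and extended it to the \emph{outward influence} $\Ext(S)=\I(S)-|S|$. Their main theorems bound the total size of the simulated cascades by $O(nK)$, where
\[
K=\lceil\epsilon^{-2}\ln(4/\delta)\rceil .
\]
An activated node has up to $n$ edges to try, so the time is $O(n^2K)$. Neither factor looks removable. An estimator that sees only independent cascade sizes may need $\Omega(K)$ of them \cite{Dagum00}, and a single cascade may involve $\Omega(n^2)$ edges. \emph{Must the cost of the accuracy multiply the cost of the network?}

We show that it need not. Our estimator observes as many activations as that of \cite{Nguyen17} does in the worst case, but the cascades share their work on the edges. One step of many cascades is essentially one matrix product. The difficulty is that a cascade may last $n$ steps, and different cascades visit the nodes in different orders and use different random edges. We reduce the number of rounds of shared products to $\tO(K^\eta)$ by learning in advance how each search will behave on a small random set of nodes.

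\begin{table}[t]\small
\caption{Worst-case time for $\delta=1/n$, up to logarithmic factors. Here $\eta>0$ is any constant.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Time} & \textbf{Range}\\
\midrule
\SIEA/\SOIEA{} \cite{Nguyen17} & $n^2\epsilon^{-2}$ & all $\epsilon$\\
Theorem~\ref{th:main} & $n^2\epsilon^{-\eta}+\epsilon^{-O_\eta(1)}$ & all $\epsilon$\\
Theorem~\ref{th:all}(1) & $n^2\epsilon^{-1.372}+n^{1.762}\epsilon^{-2}$ & all $\epsilon$\\
Theorem~\ref{th:all}(2) & $n^2\epsilon^{-1-\eta}$ & $\epsilon\ge n^{-0.13}$\\
\bottomrule
\end{tabular}
\end{table}

We make the following contributions (see Table~\ref{tab:compare}).
\begin{itemize}
\item We estimate influence spread and outward influence in expected time $\tO(n^2K^\eta+K^{c_\eta})$ for every fixed $\eta>0$ (Theorem~\ref{th:main}). The exponent of $1/\epsilon$ that multiplies $n^2$ drops from $2$ to \emph{any positive constant}. Nothing is assumed about cycles, probabilities or cascade depth.
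\item We give a simpler sampler with time $\tO(n^2K^{0.686}+n^{1.762}K)$ (Theorem~\ref{th:all}). It is the better choice when $K$ is a large power of $n$.
\item We compute exact reachability in $k$ independent sample graphs in total time $\tO(n^2k^\eta)$, for $k$ up to a small power of $n$ (Theorem~\ref{th:lra}). The multi-source algorithms of \cite{Kogan26,Saha26} require all searches to take place in one graph.
\item We identify limits (Lemma~\ref{lem:hard}). The term $n^2$ is necessary, and any bound of our form implies subcubic triangle detection. The same bound with the number of edges in place of $n^2$ would give subquadratic detection of directed cycles of every fixed length.
\end{itemize}

\textbf{Organization.} Section~\ref{sec:model} fixes the model and states the limits. Section~\ref{sec:batch} reduces estimation to batched sampling and gives the simpler sampler. Section~\ref{sec:reach} develops the lookahead method, and Section~\ref{sec:inf} derives the estimation theorems. Section~\ref{sec:work} discusses earlier work and Section~\ref{sec:con} concludes. Proofs are in the appendix.

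\section{Definitions and Properties}
\label{sec:model}

\subsection{Independent Cascade (IC) Model}

Let $\G=(V,E,w)$ be a simple directed graph with $n\ge2$ nodes, $m$ edges and probabilities $w(u,v)\in[0,1]$. Put $w(u,v)=0$ for non-edges. A \emph{sample graph} $g$ contains each pair $(u,v)$ independently with probability $w(u,v)$. Its edges are called \emph{live}, and $g[U]$ is its subgraph induced by $U$. The influence spread $\I(S)$ is the expected number of nodes reachable from $S$ in $g$.

\begin{Definition}[Estimate]
A random number $\hat x$ is an $(\epsilon,\delta)$-estimate of $x\geq 0$ if $\Pr[|\hat x-x|\le\epsilon x]\ge1-\delta$. Throughout, $0<\epsilon,\delta<1$.
\end{Definition}

Adding $|S|$ to an $(\epsilon,\delta)$-estimate of $\Ext(S)$ gives one of $\I(S)$, so we concentrate on $\Ext(S)$.

\textbf{Partial cascades.} A cascade can be generated by keeping a set $X$ of active nodes and a queue $Q\subseteq X$ of unprocessed ones. To \emph{process} $u\in Q$, remove it from $Q$ and add each $v\notin X$ to $X$ and $Q$ independently with probability $w(u,v)$. Edges leaving unprocessed nodes have not been examined. Hence, given $(X,Q)$, the final active set is distributed as the union of $X$ and the nodes reachable from $Q$ in $g[(V\setminus X)\cup Q]$, for a fresh sample graph $g$.

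\textbf{Non-trivial cascades.} We use the conditioning introduced in \cite{Nguyen17} for the sampler \IICP. Each $v\notin S$ is activated directly by $S$ with probability $P_{S,v}=1-\prod_{u\in S}(1-w(u,v))$, independently. At least one such activation occurs with probability $\beta_0=1-\prod_{v\notin S}(1-P_{S,v})$. If $\beta_0=0$ then $\Ext(S)=0$, so assume $\beta_0>0$. Let $Y$ be the number of activated nodes outside $S$, conditioned on being positive, and let $\mu=\E[Y]$. Then
\begin{equation}
\label{eq:Y}
1\le Y\le n,\qquad \Ext(S)=\beta_0\,\mu .
\end{equation}

\subsection{Computational Tools}

Arithmetic operations, rounding and uniform random draws have unit cost. The notation $\tO$ hides factors polylogarithmic in $nK$, and constants that depend on fixed parameters such as $\eta$.

\textbf{Subset sampling.} Suppose that each of $n$ items is selected independently with a given probability. After $O(n)$ preprocessing, the selected set $D$ can be drawn in time $O((1+|D|)\log n)$, with or without conditioning on $D\ne\emptyset$. For this standard fact, store at each vertex of a balanced binary tree the probability that nothing below it is selected. Then descend from the root, choosing at each non-empty vertex which of its children are non-empty.

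\textbf{Matrix multiplication.} Let $\MM(x,y,z)$ be the time to multiply an $x\times y$ matrix by a $y\times z$ matrix. The exponents $\omega$ and $\alpha$ satisfy, for fixed $\tau>\omega$, $0<a<\alpha$ and $\xi>0$,
\begin{equation}
\label{eq:mm}
\MM(x,x,x)=O(x^\tau),\quad \MM(x,x,\lceil x^a\rceil)=O(x^{2+\xi}).
\end{equation}
The exponents do not change when the three dimensions are permuted. It is known that $\omega<2.372$ and $\alpha>0.32$ \cite{VXXZ24}. Theorem~\ref{th:main} needs only $\alpha>1/4$ \cite{Coppersmith97}.

\subsection{Hardness of Estimation}

\begin{Lemma}
\label{lem:hard}
(1) A $(1/4,1/3)$-estimate of $\I(S)$ requires expected time $\Omega(n^2)$ in the worst case.

(2) Suppose that $(\epsilon,1/3)$-estimates of $\I(S)$ can be computed in time $\tO(N\epsilon^{-a}+\epsilon^{-O(1)})$ for some $0\le a<1/2$. Then there is $c>0$ such that, with randomization, the following hold. If $N=n^2$, triangles can be detected in time $O(n^{3-c})$. If $N=n+m$, directed cycles of any fixed length can be detected in time $O(m^{2-c})$.
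\end{Lemma}

The reduction in (2) is combinatorial. It explains why we use fast matrix multiplication and why our bounds involve $n^2$ rather than $m$. Table~\ref{tab:syms} lists the recurring symbols.

\begin{table}[t]\small
\caption{Notation}
\label{tab:syms}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$K$ & $\lceil\epsilon^{-2}\ln(4/\delta)\rceil$\\
$Y,\ \mu$ & Non-seed size of a non-trivial cascade, and its mean\\
$\Phi$ & Cost of a batch sampler\\
$k$ & Number of sample graphs searched together\\
$d,\ q$ & $d=\lceil6\log_2k\rceil$ and $q=4\cdot2^d-3\le8k^6$\\
$W$ & Number of sets that share a round of products\\
$\Pi$ & Set of random pivots\\
\bottomrule
\end{tabular}
\end{table}

\section{Outward Influence Estimation via Batched Sampling}
\label{sec:batch}

\textbf{General idea.} Cascades of total size $O(nK)$ determine $\mu$ to the required accuracy, but we do not know in advance whether they are few and large or many and small. We therefore measure a sampler by the time it needs per $nK$ activations.

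\begin{Definition}[Batch Sampler]
A batch sampler of cost $\Phi$ is an algorithm that, for any given $T\ge1$, returns $T$ independent copies of $Y$ in expected time at most $\Phi\cdot(1+T\mu/(nK))$.
\end{Definition}

Running \IICP{} $T$ times takes $O(n)$ time per activation and has cost $O(n^2K)$. The \emph{Batched Influence Estimation Algorithm} (\BIEA, Alg.~\ref{alg:biea}) works with any batch sampler. It is a doubling version of the stopping rule of Dagum et al.~\cite{Dagum00}.

\begin{algorithm}[h]\small
\caption{\BIEA}
\label{alg:biea}
\KwIn{$\G$, $S$, $\epsilon$, $\delta$ and a batch sampler}
\KwOut{$(\epsilon,\delta)$-estimates of $\Ext(S)$ and $\I(S)$}
Draw $Y_1$ and set $T\leftarrow1$\;
\While{$Y_1+\dots+Y_T<6nK$}{Draw $Y_{T+1},\dots,Y_{2T}$ in one batch and set $T\leftarrow2T$\;}
Draw $T$ fresh copies of $Y$, with average $\hat\mu$\;
\textbf{return} $\beta_0\hat\mu$ and $|S|+\beta_0\hat\mu$\;
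\end{algorithm}

\begin{Lemma}
\label{lem:est}
With a batch sampler of cost $\Phi\ge n^2$, \BIEA{} returns $(\epsilon,\delta)$-estimates of $\Ext(S)$ and $\I(S)$ in expected time $O(\Phi\log(nK))$.
\end{Lemma}

\subsection{Batched IC Polling}

Our first sampler, \emph{Batched IC Polling} (\BICP), has an integer parameter $b\in[\sqrt n,n]$. Divide $V$ into $\lceil n/b\rceil$ groups of at most $b$ nodes, and let $\bar w(u,v)=\lceil n\,w(u,v)\rceil/n$. For a cascade with active set $X$, a node $u$ and a group $J$, define
\[
\sigma(u,J)=\sum_{v\in J\setminus X}\bar w(u,v).
\]
This bounds the probability that $u$ activates a node of $J$, so a group with small $\sigma(u,J)$ seldom has to be read.

\textbf{Tables.} Each cascade keeps a table of the values $\sigma(u,J)$ at some earlier moment, and a list $F$ of the nodes activated since. A new cascade uses a shared table for $X=S$. Its list $F$ consists of the nodes activated directly by $S$, drawn by subset sampling conditioned on being non-empty. Nodes are then processed by Alg.~\ref{alg:bicp}.

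\textbf{Schedule.} Cascades run in $K$ slots. When a cascade ends, its slot starts the next one, or becomes idle if all $T$ have been started. An unfinished cascade pauses before its next node if $|F|\ge b$. When every non-idle slot is paused, we \emph{refresh}: all tables are recomputed, with one $n\times b$ by $b\times K$ product per group, and all lists are emptied.

\begin{algorithm}[h]\small
\caption{\BICP: processing a node $u$}
\label{alg:bicp}
Obtain the current $\sigma(u,J)$ for all $J$ from the table, by subtracting the terms of the nodes in $F$\;
\ForEach{group $J$, with probability $\min\{1,\sigma(u,J)\}$}{
Read $J$ and compute $\beta_J=1-\prod_{v\in J\setminus X}(1-w(u,v))$\;
With probability $\beta_J/\min\{1,\sigma(u,J)\}$, draw the nodes of $J\setminus X$ that $u$ activates, conditioned on there being at least one, and add them to $X$, $Q$ and $F$\;}
\end{algorithm}

\begin{Lemma}
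\label{lem:bicp}
\BICP{} is a batch sampler of cost
\[
\tO\big(nKb+(n/b)^2\,\MM(n,b,K)\big).
\]
\end{Lemma}

Since $\MM(n,b,K)\ge nb$, this bound is never below $n^2\sqrt K$. The obstacle is the $n/b$ refreshes that a long cascade needs one after another. The next section removes it.

\section{Efficient Reachability for\\ Many Sample Graphs}
\label{sec:reach}

We are given $k\ge2$ \emph{instances}. Each has sets $Q\subseteq U\subseteq V$ and its own independent sample graph $g$, and asks for the nodes reachable from $Q$ in $g[U]$. All instances run in lockstep. Running times are totals over the instances unless stated otherwise, and $\xi>0$ is an arbitrary constant.

\textbf{Access to the sample graphs.} We cannot afford to write the graphs down. For each instance we draw only the live edges with $w(u,v)<1/k$, by subset sampling, and list them in increasing order of $w$. This takes expected time $\tO(n^2+kn)$. Every other pair is decided when it is first read. A search tree records the listed edges and all decisions, so any pair can be read consistently in time $O(\log n)$. In the analysis, all pairs are regarded as decided at the outset.

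\subsection{Chains}

Fix an instance. For a relation $M$ on $U$ and $X\subseteq U$, let $XM=\{v:(u,v)\in M\text{ for some }u\in X\}$. Relations are multiplied by composition from left to right, and $M^\top$ is the reversed relation. We use three kinds of relations, each of which includes the identity on $U$:
\begin{itemize}
\item the \emph{hop} $A$ adds the edges of $g[U]$;
\item a \emph{block} $R_B$, for $B\subseteq U$, adds the pairs $(u,v)$ such that $u$ reaches $v$ in $g[B]$;
\item a \emph{cluster} $D_C$ adds $C\times C$, where the possibly empty set $C$ lies in one strongly connected component of $g[U]$.
\end{itemize}

\begin{Definition}[Chain]
Let $d=\lceil6\log_2k\rceil$ and $q=4\cdot2^d-3$. A chain is a sequence $M_1,\dots,M_q$ of hops, blocks and clusters whose blocks satisfy $\sum|B|^2\le n^2/k$. It is $\lambda$-complete if $M=M_1\cdots M_q$ contains every pair joined by a path of at most $\lambda$ edges in $g[U]$.
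\end{Definition}

A chain is stored by listing its sets $B$ and $C$. Its product contains only reachable pairs, so the product of an $n$-complete chain is the reachability relation of $g[U]$.

Write $M_{[i,j]}=M_i\cdots M_j$, with the empty product equal to the identity. A \emph{forward query} of length $j-i+1$ asks for $XM_{[i,j]}$, and a \emph{backward query} asks for $X(M_{[i,j]})^\top$. A query is \emph{full} if $[i,j]=[1,q]$. Backward queries are forward queries for the reversed chain in the reversed graph, so everything below applies in both directions.

\subsection{Evaluating a Chain by Lookahead}

Blocks are small enough for each instance to handle its own. The next lemma is a tiled form of the multi-source algorithms of \cite{Kogan26,Saha26}.

\begin{Lemma}
\label{lem:block}
Given a block $R_B$ and at most $W$ sets $X$ in one instance, all the sets $XR_B$ can be computed in time $\tO(|B|^2W^\xi+W^5n)$.
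\end{Lemma}

Hops involve the whole network, and we cannot afford a shared product for each hop in turn. Our key observation is that the product can be computed \emph{before the set $X$ is known}, provided that we know which of a few random pivots it contains. These pivots reveal almost all nodes that have many live edges from $X$. Few edges lead from $X$ to the other nodes, and the product locates them.

\begin{Lemma}[Lookahead]
\label{lem:look}
Let $W\ge k$ be an integer with $W^7\le n$. Suppose that each instance has at most $W/k$ sets $X\subseteq U$, which may depend on the sample graphs. Let $\Pi$ consist of $W^6$ independent uniform draws from $V$, independent of the graphs and the sets. Given only the sets $X\cap\Pi$, we can make a preparation in time $\tO(n^2W^\xi)$. Afterwards the sets $X$ may be revealed one at a time, and $XA$ is returned for each, in total expected time $\tO(n^2)$. The answers are always exact.
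\end{Lemma}

A pivot $x$ belongs to $XM_{[i,j]}$ exactly when $X$ meets $\{x\}(M_{[i,j]})^\top$. Thus, if the backward sets of the pivots are stored, \emph{one} preparation serves all the hops of a query. To obtain the stored sets we use the same method with more pivots and shorter intervals. Fix an integer $L\ge1$ and put
\[
r=\lceil q^{1/L}\rceil,\quad W_L=kq^2,\quad W_\ell=W_{\ell+1}^7\ \ (0\le\ell<L).
\]
Once the chains are fixed, draw independent pivot sets $\Pi_\ell$ with $W_\ell^6$ draws each. \emph{Index} $\ell$ stores $\{x\}M_{[i,j]}$ and $\{x\}(M_{[i,j]})^\top$ for every instance, every $x\in\Pi_\ell\cap U$ and every interval of length less than $r^\ell$. Index $0$ is trivial, and index $\ell+1$ is built from index $\ell$ with $2r$ preparations.

\begin{Lemma}
\label{lem:index}
Let $W_0^7\le n$. Given a chain for each instance, the indexes can be built in expected time $\tO(r\,n^2W_0^\xi)$. Afterwards, a round of at most $q$ full queries per instance is answered exactly in expected time $\tO(n^2W_0^\xi)$. The queries may depend on earlier answers and on random choices independent of the pivots.
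\end{Lemma}

\subsection{Building the Chain}

Queries to a $\lambda$-complete chain with product $M$ suffice to build a $2\lambda$-complete one. We cut $U$ recursively into overlapping parts, following the path covers of \cite{HJS25cover} and the sampling test for light nodes of \cite{BNW22}.

\begin{Definition}[Split]
A split of $B\subseteq U$ is a triple $(B_1,C,B_2)$ of subsets of $B$ with the following properties.
\begin{enumerate}
\item $|B_1|,|B_2|\le2|B|/3$, and $C$ lies in one strongly connected component of $g[U]$.
\item The node sequence of every path in $g[B]$ with at most $2\lambda$ edges consists of three consecutive, possibly empty, pieces. The first lies in $B_1$, the second begins and ends in $C$, and the third lies in $B_2$.
\end{enumerate}
\end{Definition}

Let $\Lambda=\lceil\log_2n\rceil+1$. For $X\subseteq B$ define
\[
\Out_j(X)=B\cap XM^{2j},\qquad \In_j(X)=B\cap X(M^\top)^{2j}.
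\]
Each of these sets costs $2j$ full queries. Alg.~\ref{alg:split} uses them to find a split. The empty set has the split $(\emptyset,\emptyset,\emptyset)$.

\begin{algorithm}[h]\small
\caption{\Split$(B)$}
\label{alg:split}
Draw $\lceil360\ln n\rceil$ independent uniform nodes $z\in B$, and compute $\Out_\Lambda(z)$ and $\In_\Lambda(z)$ for each\;
$X^+\leftarrow\{v\in B: v\in\In_\Lambda(z)$ for at most $7/12$ of the draws$\}$\;
$X^-\leftarrow\{v\in B: v\in\Out_\Lambda(z)$ for at most $7/12$ of the draws$\}$\;
\uIf{$|X^+|\ge|B|/3$}{
$X_0\leftarrow X^+$\;
\For{$j=0,\dots,\Lambda-1$}{
\If{$|\Out_{j+1}(X_j)|\le2|B|/3$}{\textbf{return} $(B\setminus\Out_j(X_j),\ \emptyset,\ \Out_{j+1}(X_j))$\;}
Halve $X_j$, and let $X_{j+1}$ be a half that maximizes $|\Out_{j+1}(\cdot)|$\;}}
\uElseIf{$|X^-|\ge|B|/3$}{
Run the same loop from $X_0=X^-$ with $\In$ in place of $\Out$, returning $(\In_{j+1}(X_j),\ \emptyset,\ B\setminus\In_j(X_j))$\;}
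\Else{
Pick $y\in B\setminus(X^+\cup X^-)$ and set $C\leftarrow\Out_{2\Lambda}(y)\cap\In_{2\Lambda}(y)$\;
\lIf{$|C|\ge|B|/3$}{\textbf{return} $(B\setminus C,\ C,\ B\setminus C)$}}
\textbf{return} failure\;
\end{algorithm}

\begin{Lemma}
\label{lem:split}
\Split{} makes $O(\log^2n)$ full queries and spends $\tO(n)$ further time. It reports failure with probability at most $4n^{-4}$, and otherwise returns a split of $B$.
\end{Lemma}

Define $\mathcal C_0(B)=(R_B)$. For $t\ge1$, take a split $(B_1,C,B_2)$ of $B$ and define the sequence
\begin{equation}
\label{eq:chain}
\mathcal C_t(B)=\big(\mathcal C_{t-1}(B_1),\ A,\ D_C,\ A,\ \mathcal C_{t-1}(B_2)\big).
\end{equation}
The two parts may overlap heavily. This is harmless because only the sum of the squared sizes matters.

\begin{Lemma}
\label{lem:double}
$\mathcal C_d(U)$ is a $2\lambda$-complete chain.
\end{Lemma}

The \emph{Lookahead Reachability Algorithm} (\LRA, Alg.~\ref{alg:lra}) alternates between indexing a chain and doubling its range.

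\begin{algorithm}[h]\small
\caption{\LRA}
\label{alg:lra}
\KwIn{$\G$ and $k$ pairs $Q\subseteq U\subseteq V$}
\KwOut{For each pair, the nodes reachable from $Q$ in $g[U]$}
Give each instance the $1$-complete chain $(A,D_\emptyset,\dots,D_\emptyset)$\;
\For{$\lceil\log_2n\rceil$ stages}{
Build the indexes with fresh pivots\;
Replace each chain by $\mathcal C_d(U)$, running all calls to \Split{} of the same recursion depth together\;
If a call fails, solve all instances by breadth-first search in the same sample graphs and stop\;}
Build the indexes with fresh pivots and \textbf{return} the sets $QM$\;
\end{algorithm}

\begin{theorem}
\label{th:lra}
For every $\eta\in(0,1]$ there is $c=2^{O(1/\eta)}$ such that, if $k^c\le n$, then \LRA{} solves all $k$ instances exactly in expected time $\tO(n^2k^\eta)$.
\end{theorem}

\section{Influence Estimation at High Accuracy}
\label{sec:inf}

\subsection{Lookahead IC Polling}

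\BIEA{} may request on the order of $nK$ cascades, which is too many for \LRA. However, few of them can be large, and small ones are cheap. \emph{Lookahead IC Polling} (\LICP) has two stages.

\textbf{Stage 1.} Start each of the $T$ non-trivial cascades by subset sampling. Process a node by drawing all its live out-neighbors outside $S$, again by subset sampling. Suspend the cascade after the first step that leaves more than $n/K$ active nodes outside $S$.

\textbf{Stage 2.} A suspended cascade with state $(X,Q)$ defines an instance with $U=(V\setminus X)\cup Q$. Complete these cascades with \LRA, in batches of $k=K^2$. Pad the last batch with empty instances.

\begin{theorem}
\label{th:main}
For every $\eta\in(0,1]$ there is $c_\eta=2^{O(1/\eta)}$ with the following property. For every directed IC network, seed set $S$ and $\epsilon,\delta\in(0,1)$, $(\epsilon,\delta)$-estimates of $\Ext(S)$ and $\I(S)$ can be computed in expected time
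\[
\tO\big(n^2K^\eta+K^{c_\eta}\big),\qquad K=\lceil\epsilon^{-2}\ln(4/\delta)\rceil .
\]
\end{theorem}

\subsection{Estimation at Every Accuracy}

The second term in Theorem~\ref{th:main} is negligible for $K\le n^{2/c_\eta}$. For larger $K$ we can use \BICP.

\begin{theorem}
\label{th:all}
With a suitable $b$, \BIEA{} with \BICP{} returns $(\epsilon,\delta)$-estimates of $\Ext(S)$ and $\I(S)$ in the following expected times.
\begin{itemize}
\item[(1)] For fixed $\tau\in(\omega,3]$ and all $K$,
\[
\tO\big(n^2K^{(\tau-1)/2}+n^{(7-\tau)/(5-\tau)}K\big).
\]
\item[(2)] For fixed $a\in(0,\alpha)$ and $\xi>0$, and $K\le n^{2a/(2+a)}$,
\[
\tO\big(n^2K^{1/2+\xi}\big).
\]
\end{itemize}
\end{theorem}

By \cite{VXXZ24}, part (1) gives $\tO(n^2K^{0.686}+n^{1.762}K)$ and part (2) covers $K\le n^{0.275}$. The bounds $\omega\le9/4$ and $\alpha\ge1/2$ in recent preprints \cite{OpenAI26,Uznanski26} improve these to $\tO(n^2K^{0.626}+n^{1.728}K)$ and $K\le n^{0.399}$.

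\textbf{Comparison to \SIEA/\SOIEA{} \cite{Nguyen17}.} The bound $O(n^2K)$ for these algorithms is tight. Give a single seed one edge to a leaf and one edge into a complete digraph on the other nodes, with all probabilities $1/2$. The variance of $Y$ is then of order $\mu^2$, so $\Theta(K)$ cascades are drawn. A constant fraction of them contain $\Theta(n^2)$ live edges, so skipping the dead edges does not help. Theorem~\ref{th:main} lowers the worst-case time by a factor $\tilde\Omega(K^{1-\eta})$ for $K\le n^{2/c_\eta}$. By Lemma~\ref{lem:hard}, no algorithm can gain more than a factor $O(K)$. Theorem~\ref{th:all} gains $\tilde\Omega(\min\{K^{0.314},n^{0.238}\})$ for all $K$. The same comparison holds against any method that makes $\Omega(K)$ passes over the edges of a dense network.

\section{Related work}
\label{sec:work}

Kempe et al.~\cite{Kempe03} evaluated influence by repeated simulation. The estimators of Lucier et al.~\cite{Lucier15} and Nguyen et al.~\cite{Nguyen17} control the total size of the simulations. Outward influence and Eq.~\ref{eq:Y} come from \cite{Nguyen17}. Subset sampling reduces the cost of a simulation to the number of live edges it meets \cite{Guo20}. Sketches \cite{Cohen14} and sample bounds for diffusion with few steps \cite{Sadeh20,Spaeh26} serve many seed sets at once, and influence maximization now takes nearly linear time for fixed accuracy \cite{Seddighin26,Zhang26}. Feng, Fu and Guo \cite{Feng26} estimate even exponentially small activation probabilities in time $\tO(nm\epsilon^{-2})$. For undirected graphs they also reduce the total edge probability to $\tO(n)$. We know of no earlier $o(n^2\epsilon^{-2})$ bound for general directed networks.

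The closest algebraic results concern many sources in \emph{one} graph. Following Elkin and Trehan \cite{Elkin24}, Kogan and Parter \cite{Kogan26} and Saha, Xu and Ye \cite{Saha26} solve that problem in essentially the time of one rectangular product, by working along a topological order. Lemma~\ref{lem:block} is their method. Independent sample graphs have no common topological order, and finding one for each graph in the usual way already costs $\Theta(kn^2)$.

Several other ingredients have precedents. Lazy updates with periodic recomputation by matrix products, as in \BICP, are standard in dynamic reachability \cite{Sankowski04}. Blockwise products are a standard way to locate witnesses \cite{Czumaj07}. Searching from sampled nodes, and covering nodes of high degree with a few of their neighbors, go back to \cite{Ullman91,Aingworth99}. Section~\ref{sec:reach} takes overlapping ball growing from \cite{Cao20,HJS25cover}, the test for light nodes from \cite{BNW22}, and the passage from short paths to longer ones from \cite{HJS25shallow}. Reducing the number of adaptive rounds is also the aim of parallel and streaming reachability \cite{Ashvinkumar26,Hoppenworth26}, where the algorithm may read every edge of its graph. Our contribution is the lookahead hierarchy of Lemmas~\ref{lem:look} and~\ref{lem:index}, and its combination with these tools, so that each sample graph is searched exactly while most of it is never generated.

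\section{Conclusion}
\label{sec:con}

Under the IC model, influence spread and outward influence can be estimated in time $\tO(n^2K^\eta+K^{c_\eta})$ for every $\eta>0$, in place of $O(n^2K)$. The saving is in computation, and the number of observed activations remains $O(nK)$. It does not extend to sparse networks. The constants are large and we report no experiments. It remains open whether $\tO(n^2)+K^{O(1)}$ is achievable, and whether the exponent of $1/\epsilon$ can be reduced below $2$ on sparse networks.

\begin{thebibliography}{99}
\bibitem{Aingworth99} D. Aingworth, C. Chekuri, P. Indyk, and R. Motwani. 1999. Fast estimation of diameter and shortest paths (without matrix multiplication). \emph{SICOMP}.
\bibitem{Alon95} N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. \emph{JACM}.
\bibitem{Ashvinkumar26} V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, and T. Saranurak. 2026. Parallel reachability and shortest paths on non-sparse digraphs: Near-linear work and sub-square-root depth. arXiv:2605.03892.
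\bibitem{BNW22} A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. 2022. Negative-weight single-source shortest paths in near-linear time. In \emph{FOCS}.
\bibitem{Cao20} N. Cao, J. T. Fineman, and K. Russell. 2020. Efficient construction of directed hopsets and parallel approximate shortest paths. In \emph{STOC}.
\bibitem{Chen10} W. Chen, C. Wang, and Y. Wang. 2010. Scalable influence maximization for prevalent viral marketing in large-scale social networks. In \emph{KDD}.
\bibitem{Cohen14} E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. 2014. Sketch-based influence maximization and computation: Scaling up with guarantees. In \emph{CIKM}.
\bibitem{Coppersmith97} D. Coppersmith. 1997. Rectangular matrix multiplication revisited. \emph{J. Complexity}.
\bibitem{Czumaj07} A. Czumaj, M. Kowaluk, and A. Lingas. 2007. Faster algorithms for finding lowest common ancestors in directed acyclic graphs. \emph{Theor. Comput. Sci.}
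\bibitem{Dagum00} P. Dagum, R. Karp, M. Luby, and S. Ross. 2000. An optimal algorithm for Monte Carlo estimation. \emph{SICOMP}.
\bibitem{Elkin24} M. Elkin and C. Trehan. 2024. Faster multi-source directed reachability via shortcuts and matrix multiplication. arXiv:2401.05628.
\bibitem{Feng26} W. Feng, Y. Fu, and H. Guo. 2026. Approximating two-terminal network reliability. arXiv:2608.02523.
\bibitem{Guo20} Q. Guo, S. Wang, Z. Wei, and M. Chen. 2020. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In \emph{SIGMOD}.
\bibitem{HJS25cover} B. Haeupler, Y. Jiang, and T. Saranurak. 2025. Deterministic negative-weight shortest paths in nearly linear time via path covers. Preprint.
\bibitem{HJS25shallow} B. Haeupler, Y. Jiang, and T. Saranurak. 2025. Reducing shortcut and hopset constructions to shallow graphs. Preprint.
\bibitem{Hoppenworth26} G. Hoppenworth, G. Z. Li, S. Mahabadi, and J. Tarnawski. 2026. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.
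\bibitem{Kempe03} D. Kempe, J. Kleinberg, and \'E. Tardos. 2003. Maximizing the spread of influence through a social network. In \emph{KDD}.
\bibitem{Kogan26} S. Kogan and M. Parter. 2026. Multi-source reachability in near-optimal time. arXiv:2606.25612.
\bibitem{Lucier15} B. Lucier, J. Oren, and Y. Singer. 2015. Influence at scale: Distributed computation of complex contagion in networks. In \emph{KDD}.
\bibitem{Nguyen17} H. T. Nguyen, T. P. Nguyen, T. N. Vu, and T. N. Dinh. 2017. Outward influence and cascade size estimation in billion-scale networks. arXiv:1704.04794.
\bibitem{OpenAI26} OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
\bibitem{Sadeh20} G. Sadeh, E. Cohen, and H. Kaplan. 2020. Sample complexity bounds for influence maximization. In \emph{ITCS}.
\bibitem{Saha26} B. Saha, Y. Xu, and C. Ye. 2026. Almost optimal multiple source shortest paths and reachability. arXiv:2606.26554.
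\bibitem{Sankowski04} P. Sankowski. 2004. Dynamic transitive closure via dynamic matrix inverse. In \emph{FOCS}.
\bibitem{Seddighin26} S. Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.
\bibitem{Spaeh26} F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. 2026. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241.
\bibitem{Ullman91} J. D. Ullman and M. Yannakakis. 1991. High-probability parallel transitive-closure algorithms. \emph{SICOMP}.
\bibitem{Uznanski26} P. Uzna\'nski. 2026. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
\bibitem{VXXZ24} V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. 2024. New bounds for matrix multiplication: From alpha to omega. In \emph{SODA}.
\bibitem{Zhang26} Z. Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
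\end{thebibliography}

\appendix

\subsection*{Proof of Lemma~\ref{lem:hard}}

\textsf{[Part (1)]} Take two directed cycles of $n/2$ nodes with probability $1$ on their edges, and a seed in the first. Give each of the $n^2/4$ pairs from the first cycle to the second the probability $n^{-4}$. Then $\I(S)\le n/2+1$. Raising any one of these probabilities to $1$ makes $\I(S)=n$. For large $n$, an estimate with error $1/4$ distinguishes the two cases. It therefore solves unstructured search on $n^2/4$ entries, which needs $\Omega(n^2)$ expected probes.

\textsf{[Part (2)]} Let $t$ be the cycle length. By color-coding \cite{Alon95}, at a cost depending only on $t$, we may assume that the graph has layers $V_1,\dots,V_t$ and that edges go from each layer to the next, cyclically. We may also assume $n\le2m$.

Choose $k\ge2$ nodes of $V_1$, padding with isolated nodes if necessary, and delete the rest of $V_1$. Replace the $i$th chosen node by a node $z_i$ with its out-edges and a node $y_i$ with its in-edges. Then $z_i$ reaches $y_i$ exactly when that node lies on a $t$-cycle. Adding the edges $(z_i,y_j)$ for all $i\ne j$ preserves this property. Give all these edges probability $1$. Add a seed $s$, a node $x$, and edges $(s,z_i)$ and $(y_i,x)$ of probability $1/k$. If $f$ of the chosen nodes lie on no $t$-cycle, then $s$ reaches $x$ with probability
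\[
p=\big(1-(1-1/k)^k\big)^2-f\,k^{-2}(1-1/k)^{2k-2}.
\]
The coefficient of $f$ has absolute value at least $(ek)^{-2}$. Attaching $n$ leaves to $x$ by edges of probability $1$ increases the influence by $np$, and both influences are $O(n)$. Thus two estimates with $\epsilon=\Theta(k^{-2})$ determine $f$. Medians of $O(\log n)$ repetitions make errors negligible.

Covering $V_1$ takes $\lceil n/k\rceil$ such tests. For $k=\lceil n^\gamma\rceil$ and a small enough constant $\gamma>0$, the total time is $\tO(N\,n^{1-\gamma(1-2a)})$. This gives both claims. \qed

\subsection*{Proof of Lemma~\ref{lem:est}}

Regard $Y_1,Y_2,\dots$ as an infinite independent sequence, and note that $Y_i/n\in[0,1]$. Let $T^*$ be the largest power of two with $T^*\mu<3nK$. It exists because $\mu\le n$. If the loop ends with $T\le T^*$, then $\sum_{i\le T^*}Y_i/n\ge6K$, although this sum has mean below $3K$. By the Chernoff bound, this has probability at most $e^{-K}\le\delta/4$. Otherwise $T\mu\ge3nK$, and the fresh copies satisfy
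\[
\Pr\big[|\hat\mu-\mu|>\epsilon\mu\mid T\big]\le2e^{-\epsilon^2T\mu/(3n)}\le2e^{-\epsilon^2K}\le\delta/2 .
\]
Eq.~\ref{eq:Y} now gives the accuracy claim.

Let $\nu\le6nK$ be the first index at which the partial sum reaches $6nK$. Wald's identity gives $\mu\E[\nu]\le7nK$. Since $T<2\nu$, the algorithm makes $O(\log(nK))$ calls. They draw $2T$ copies in total, and $\mu\E[2T]\le28nK$. The size of each call is fixed before it is made, and the call uses fresh randomness. Summing the conditional expected times gives $O(\Phi\log(nK))$. Computing $\beta_0$ takes time $O(n^2)$. \qed

\subsection*{Proof of Lemma~\ref{lem:bicp}}

\textit{Distribution.} We have $\beta_J\le\min\{1,\sigma(u,J)\}$. Thus Alg.~\ref{alg:bicp} activates a non-empty subset of $J$ with probability exactly $\beta_J$ and with the correct conditional law, independently for different groups. The values $\sigma(u,J)$ that it uses are exact, whatever the schedule. Each cascade has its own randomness and runs to completion, so the outputs are independent copies of $Y$.

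\textit{Processing.} The first line takes time $O(b)$, because $|F|<b$ and there are at most $b$ groups. Since $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$,
\[
\min\{1,\sigma(u,J)\}\le2\beta_J+|J|/n .
\]
Reading and sampling a group takes time $\tO(b)$. The conditional expected time for $u$ is therefore $\tO(b(1+\sum_J\beta_J))$. The sum is at most the conditional expected number of nodes that $u$ activates. Hence a cascade takes expected time $\tO(b\mu)$, including clearing its slot. Initialization takes time $O(n^2+nK)$.

\textit{Refreshes.} Let $H$ be the sum of the $T$ outputs. A refresh with no idle slot removes at least $Kb$ nodes from the lists, so there are at most $H/(Kb)$ of these. Once a slot is idle, no new cascade starts. Each later refresh removes at least $b$ nodes from the list of every unfinished cascade, so there are at most $n/b$ of those. The expected number of refreshes is thus at most $(n/b)(1+T\mu/(nK))$. Each takes time $O((n/b)\MM(n,b,K))$. Adding the processing time $\tO(bT\mu)$ proves the lemma. \qed

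\subsection*{Proof of Lemma~\ref{lem:block}}

Read $g[B]$, contract its strongly connected components and sort them topologically, in time $\tO(|B|^2)$. For each set $X$, mark the components that it meets. Cut the order into segments of $W^4$ components, the last possibly shorter, and treat the segments in order.

For the current segment, first propagate the marks of all sets from each earlier segment, by one $W^4\times W^4$ by $W^4\times W$ product. Then close each set of marks inside the segment by a direct search. By induction, the marked components in the treated segments are exactly the reachable ones. The set $XR_B$ is the union of $X$ and its marked components.

There are at most $(|B|/W^4)^2$ pairs of distinct segments. Each product takes time $O(W^{8+\xi})$ by Eq.~\ref{eq:mm}, since $\alpha>1/4$. The direct searches take time $O(W\cdot W^4|B|)$, and input and output take time $O(Wn)$. \qed

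\subsection*{Proof of Lemma~\ref{lem:look}}

By adding empty sets, assume that each instance has exactly $\lfloor W/k\rfloor$ sets. Call a pair \emph{heavy} if $w(u,v)\ge1/W$, and \emph{light} otherwise. The heavy pairs are the same in all instances. Since $W\ge k$, the live light edges of an instance form a prefix of its sorted list. Divide $V$ into $\lceil n/W^4\rceil$ groups of at most $W^4$ nodes.

\textit{Preparation.} For each set $X$ compute
\[
Z=U\setminus(X\cap\Pi)A
\]
by reading the pairs that leave the pivots. This reads at most $W\cdot W^6n\le n^2$ pairs. Next, for each $Z$, node $u$ and group $J$, count the nodes $v\in Z\cap J$ such that $(u,v)$ is heavy. For $u$ in a fixed group and a fixed $J$, the counts for all sets of all instances are the entries of one $W^4\times W^4$ by $W^4\times W$ product. By Eq.~\ref{eq:mm}, all products together take time $O(n^2W^\xi)$.

\textit{Answer.} When $X$ is revealed, begin with $X\cup(U\setminus Z)$. Scan the live light edges and add the heads in $U$ of those that leave $X$. For every $u\in X$ and every group $J$ with a non-zero count, read the pairs from $u$ to $Z\cap J$ and add the heads of the live ones. Every node added is in $XA$. Conversely, a live edge from $X$ to $U$ ends outside $Z$, or is light, or is a heavy pair ending in $Z$. Its head is added in each case. So the answer is exact.

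\textit{Time.} Let $h(X,Z)$ be the number of heavy pairs in $X\times Z$. The expected number of live light edges is at most $n^2/W$. One answer therefore takes expected time
\begin{equation}
\label{eq:answer}
\tO\big(n+n^2/W+n^2/W^4+W^4\,\E[h(X,Z)]\big).
\end{equation}

Let $e(X,Z)$ be the number of live edges in $X\times Z$, and let $w(X,Z)$ be the sum of $w$ over $X\times Z$. Condition on $g$ and $X$. A node with $j$ live in-neighbors in $X$ lies in $Z$ only if none of them is a pivot. Since $j(1-j/n)^{W^6}\le n/W^6$, summing over the nodes gives
\begin{equation}
\label{eq:live}
\E[e(X,Z)]\le n^2/W^6 .
\end{equation}

Both $X$ and $Z$ depend on $g$, so we compare $w$ with $e$ uniformly over all pairs of sets. Define
\[
\Delta=\max_{X',Z'\subseteq V}\big(w(X',Z')-2e(X',Z')\big)\in[0,n^2].
\]
If $\Delta>24n$, then some pair of sets has $w(X',Z')>24n$ and $e(X',Z')<w(X',Z')/2$. For a fixed pair, the Chernoff bound gives this a probability of at most $e^{-w(X',Z')/8}\le e^{-3n}$. A union bound gives $\Pr[\Delta>24n]\le4^ne^{-3n}\le e^{-n}$, and hence $\E[\Delta]\le25n$.

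Now $h(X,Z)\le W\,w(X,Z)\le W(2e(X,Z)+\Delta)$. By Eq.~\ref{eq:live},
\[
W^4\,\E[h(X,Z)]\le2n^2/W+25W^5n\le27n^2/W .
\]
Thus Eq.~\ref{eq:answer} is $\tO(n^2/W)$, and there are at most $W$ sets. \qed

\subsection*{Proof of Lemma~\ref{lem:index}}

\textit{A pass.} Suppose that index $\ell$ is available, and write $W=W_\ell$. A \emph{pass of level $\ell$} takes at most $W/(kq)$ queries per instance, all in the same direction and of length at most $r^\ell$. It returns their answers and all intermediate sets. We describe the forward case.

For a query with set $X$ and interval $[i,j]$, let $X_t=XM_{[i,t]}$ for $i-1\le t\le j$. For $t\in[i,j]$, a pivot $x\in\Pi_\ell\cap U$ lies in $X_{t-1}$ exactly when $X$ meets $\{x\}(M_{[i,t-1]})^\top$. This set is in the index, because $t-i<r^\ell$. There are at most $W/k$ sets $X_{t-1}$ per instance. We thus find all the intersections $X_{t-1}\cap\Pi_\ell$ in time $O(W\cdot W^6n)=O(n^2)$. We then make one preparation of Lemma~\ref{lem:look} for all these sets.

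Next, for $t=1,\dots,q$, apply $M_t$ to all queries whose interval contains $t$. A cluster takes time $O(n)$ per set. Blocks are handled by Lemma~\ref{lem:block}, in total time
\[
\tO\big(k\cdot(n^2/k)W^\xi+kq\,W^5n\big)=\tO(n^2W^\xi),
\]
because $kq\le W$. Hops are handled by Lemma~\ref{lem:look}. The pass is always exact. Its expected time is $\tO(n^2W^\xi)$, provided that $\Pi_\ell$ is independent of the graphs and the sets $X_t$ taken together.

\textit{Building the indexes.} To build index $\ell+1$, take each $x\in\Pi_{\ell+1}\cap U$ and each of the $q$ starting positions. Run from $\{x\}$ a query of length $r^{\ell+1}$, cut off at the end of the chain. Do this in both directions. The intermediate sets include all entries of the new index. The number of queries per instance and direction is at most
\[
qW_{\ell+1}^6\le W_\ell/(kq),
\]
since $W_{\ell+1}\ge kq^2$. Cut each query into at most $r$ consecutive pieces of length at most $r^\ell$. Then $2r$ passes of level $\ell$ suffice.

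Every set in these passes has the form $\{x\}M_{[i,j]}$ or $\{x\}(M_{[i,j]})^\top$. These sets are determined by the graphs, the chains and $\Pi_{\ell+1}$, so the independence condition holds. The $2rL$ passes take expected time $\tO(r\,n^2W_0^\xi)$.

\textit{Full queries.} We have $r^L\ge q$ and $W_L/(kq)=q$. A round is therefore answered by two passes of level $L$, one for each direction. Answers are exact for every choice of pivots. By induction over the rounds, all queries are determined by the graphs, the chains and the caller's random choices. The independence condition thus holds for $\Pi_L$ as well. \qed

\subsection*{Proof of Lemma~\ref{lem:split}}

The algorithm computes $O(\log n)$ sets $\Out_j$ and $\In_j$ with $j\le2\Lambda$. This gives the bounds on queries and time.

\textit{Any returned triple is a split.} In the first branch we maintain $|\Out_j(X_j)|\ge|B|/3$. This holds for $j=0$. If the loop continues, then $|\Out_{j+1}(X_j)|>2|B|/3$. As $\Out_{j+1}$ preserves unions, the better half satisfies the invariant for $j+1$. Hence both returned parts have size at most $2|B|/3$.

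Consider a path in $g[B]$ with at most $2\lambda$ edges. Cut it just before its first node in $\Out_j(X_j)$, if there is one. The earlier nodes lie in $B\setminus\Out_j(X_j)$. The other nodes lie in $\Out_{j+1}(X_j)$, because $M^2$ contains all pairs at distance at most $2\lambda$. The second branch is symmetric, with the cut just after the last node in $\In_j(X_j)$.

In the third branch, $C$ lies in the strongly connected component of $y$, and its size is checked. The middle piece of a path runs from its first node in $C$ to its last. The other pieces lie in $B\setminus C$.

\textit{Failure is unlikely.} For $v,z\in B$, we have $v\in\In_\Lambda(z)$ exactly when $z\in\Out_\Lambda(v)$. The fractions that define $X^+$ and $X^-$ therefore estimate $|\Out_\Lambda(v)|/|B|$ and $|\In_\Lambda(v)|/|B|$. By Hoeffding's inequality, each errs by $1/12$ or more with probability at most $2n^{-5}$. With probability at least $1-4n^{-4}$ none does. Assume this.

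Then every $v\in X^+$ has $|\Out_\Lambda(v)|\le2|B|/3$. If the first branch reaches $j=\Lambda-1$, the halving has left a single node in $X_j$, so the test succeeds. The same holds in the second branch.

In the third branch, more than $|B|/3$ nodes lie outside $X^+\cup X^-$. For each such node $v$, both $\Out_\Lambda(v)$ and $\In_\Lambda(v)$ have more than $|B|/2$ elements. Hence $\Out_\Lambda(y)$ meets $\In_\Lambda(v)$, and $\Out_\Lambda(v)$ meets $\In_\Lambda(y)$. This shows that $v\in C$, so $|C|>|B|/3$. \qed

\subsection*{Proof of Lemma~\ref{lem:double}}

By Eq.~\ref{eq:chain}, $\mathcal C_d(U)$ has $4\cdot2^d-3=q$ terms. Its $2^d$ blocks each have at most $(2/3)^dn$ nodes. Since $(9/8)^6>2$,
\[
\sum|B|^2\le(8/9)^dn^2\le n^2/k .
\]
We show by induction on $t$ that the product of $\mathcal C_t(B)$ contains the pair of endpoints of every path in $g[B]$ with at most $2\lambda$ edges. For $t=0$ this follows from the definition of $R_B$. For $t\ge1$, take the three pieces given by the split. The first and third are covered by induction, the second by $D_C$, and the at most two edges between pieces by the two hops. Unneeded factors can be skipped because they contain the identity. \qed

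\subsection*{Proof of Theorem~\ref{th:lra}}

By Lemmas~\ref{lem:split} and~\ref{lem:double}, the final chains are $n$-complete unless a call to \Split{} fails. In that case the breadth-first search uses the same sample graphs. So the output is always exact.

Let $L=\lceil7/\eta\rceil$. Since $q\le8k^6$ and $k\ge2$, we have $W_L\le64k^{13}\le k^{19}$ and $W_0\le k^{19\cdot7^L}$. Take $c=19\cdot7^{L+1}$, so that $W_0^7\le n$. Take $\xi=1/(19L\cdot7^L)$, so that $W_0^\xi\le k^{1/L}$. Also $r=O(k^{6/L})$.

In one stage, each instance makes at most $2^d\le q$ calls to \Split{} at each of $d$ depths. Running the calls of one depth together gives $O(d\log^2n)$ rounds in all, each of at most $q$ full queries per instance. The calls see only the answers and their own random draws. By Lemma~\ref{lem:index}, a stage takes expected time
\[
\tO\big(r\,n^2W_0^\xi+kqn\big)=\tO(n^2k^{7/L})\le\tO(n^2k^\eta).
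\]
The same bound covers the last line, and there are $O(\log n)$ stages. The total number of calls to \Split{} is at most $kq\lceil\log_2n\rceil\le n^2$. The fallback thus occurs with probability at most $4n^{-2}$. It costs $\tO(kn^2)$, which is negligible in expectation. \qed

\subsection*{Proof of Theorem~\ref{th:main}}

Let $c$ be the constant of Theorem~\ref{th:lra} for $\eta/2$, and put $c_\eta=4c+1$. Note that $K\ge2$. If $n<K^{2c}$, run \BIEA{} with \IICP, whose cost is $O(n^2K)=O(K^{c_\eta})$. Otherwise $k=K^2$ satisfies $k^c\le n$. By Lemma~\ref{lem:est}, it suffices to show that \LICP{} is then a batch sampler of cost $\tO(n^2K^\eta)$.

Stage 1 follows the cascade process exactly. Stage 2 completes each partial cascade exactly, in its own fresh sample graph. The outputs are therefore independent copies of $Y$.

Preparing subset sampling takes time $O(n^2)$. Every node returned in a step of Stage 1 lies outside $S$ and is active after that step. So every step of a cascade except the last returns at most $n/K$ nodes, and the last returns at most $Y$. There are at most $Y+1$ steps. Stage 1 thus takes expected time
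\[
\tO\Big(n^2+\frac{T\mu n}{K}\Big)=\tO(n^2)\cdot\Big(1+\frac{T\mu}{nK}\Big).
\]
A suspended cascade has $Y>n/K$. By Markov's inequality, the expected number of suspended cascades is at most $T\mu K/n$. The expected number of calls to \LRA{} is then at most $1+T\mu/(nK)$. Given the outcome of Stage 1, each call takes expected time $\tO(n^2k^{\eta/2})=\tO(n^2K^\eta)$. \qed

\subsection*{Proof of Theorem~\ref{th:all}}

By Lemma~\ref{lem:est}, it suffices to bound the cost in Lemma~\ref{lem:bicp}.

\textsf{[Part (1)]} Cutting the matrices into squares of side $\min\{b,K\}$ gives $\MM(n,b,K)=O(nbK^{\tau-2}+nKb^{\tau-2})$. The cost is therefore
\[
\tO\big(nKb+n^3K^{\tau-2}/b+n^3Kb^{\tau-4}\big).
\]
Take $b=\lceil\max\{nK^{(\tau-3)/2},\,n^{2/(5-\tau)}\}\rceil$, which lies in $[\sqrt n,n]$. The second and third terms are then at most $nKb$, and $nKb$ has the stated order.

\textsf{[Part (2)]} Take $b=\lceil n/\sqrt K\rceil$. The assumption on $K$ gives $b\ge\sqrt n$ and $b\ge K^{1/a}$. Cut the $n\times b$ matrix into squares of side $\lceil K^{1/a}\rceil$. Eq.~\ref{eq:mm} gives $\MM(n,b,K)=O(nbK^\xi)$. The cost is $\tO(nKb+n^3K^\xi/b)=\tO(n^2K^{1/2+\xi})$. \qed

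\end{document}
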